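# Separating CutMix from Mixup: A Sample Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the mask of a mixed sample data augmentation (MSDA) can change the exponent of the sample complexity. We study patchwise CutMix of $m$ samples with the square loss, on $d$-dimensional inputs whose patches are independent given the class. With $n=O(d)$ examples, the exact CutMix training loss controls the test error of every polynomial network of degree at most $m$, whatever its width, depth, norm or training algorithm. This degree threshold is exact. For kernel predictors, including infinitely wide ReLU networks of any depth, the classical complexity term $\|f\|^2/n$ becomes $\|f\|^2/n^{\lfloor m/2\rfloor/2}$, up to logarithms and an additive $d/n$. No exponent above $\lceil m/2\rceil$ is possible. We then give tasks that fully connected networks learn from $O(d)$ examples with CutMix, in some cases by mixing only two samples. On the same tasks, every rotation-equivariant learner needs $\tilde\Omega(d^2)$ examples. This includes any fully connected network trained by gradient descent from a Gaussian initialization, with or without Mixup.

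## 1 Introduction

Mixup [1] and CutMix [2] train a network on combinations of examples. Mixup averages the inputs, while CutMix assembles an input from their patches. Park, Yun and Chun [3] put both in one framework and raised two questions. *When does MSDA guarantee better generalization than ordinary training? What distinguishes one mask from another?* Extending Zhang et al. [4], they expanded the loss to second order and showed that the mask sets the weights of a gradient and Hessian penalty. Their generalization bounds concern this approximate loss, for generalized linear models and for last-layer mixing in two-layer networks. They do not separate the sample complexities of two masks.

Later work treats the exact loss in particular models. Oh and Yun [5] showed that mixing reduces the number of examples that logistic regression needs to locate the optimal boundary between well-separated Gaussians. Feature-learning analyses show that Mixup [6, 7] and CutMix [8, 9] help shallow convolutional networks to find rare or diverse features. The closest of these, [8], ranks CutMix above Cutout and ordinary training, for a two-layer network and a constant number of patches. In these networks, locality is already built into the architecture.

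In this paper, we show that the mask alone can supply locality. We first prove bounds that hold uniformly over large model classes (Theorems 1 and 2), and determine how many samples must be mixed for such bounds to hold (Theorem 3). We then separate CutMix from all rotation-equivariant learners by a factor of $d$, up to logarithms (Theorems 4 and 5). To our knowledge, this is the first separation of CutMix from Mixup that is polynomial in the dimension and holds against fully connected networks of every width, depth and training time. It agrees with the suggestion in [10] that masks help by enlarging the set of observable inputs, and with experiments in which CutMix makes attention layers local [11].

Lower bounds from rotation equivariance go back to Ng [12]. Li, Zhang and Arora [13] obtained a quadratic one, and Wang and Wu [14] proved a gap of $\tilde O(d)$ against $\Omega(d^2)$ between locally and fully connected networks. We obtain this gap without changing the architecture. Recombining conditionally independent coordinates was studied by Teshima and Sugiyama [15], who take every coordinate from a separately chosen example. The difficulty here is that only a constant number of examples are mixed, so each remains recognizable and can be memorized. Our proofs combine the Hoeffding decomposition [16], symmetrization followed by Markov's inequality as in the polynomial method [17], and the mutual information argument of [18].

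## 2 A Framework for Mixing $m$ Samples

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be independent examples with $y_i\in\{\pm1\}$. An input $x=(x^1,\dots,x^P)$ has $P$ patches in $\mathbb R^w$, so $d=Pw$. Fix $m\ge2$ and $\alpha>0$. Draw $i_1,\dots,i_m$ independently and uniformly from $[n]$, and draw $\lambda\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. The mixed label is $\tilde y=\sum_a\lambda_ay_{i_a}$, and the mixed input is

$$
\textbf{Mixup:}\quad z=\sum_a\lambda_ax_{i_a},\qquad\qquad \textbf{CutMix:}\quad z^p=x^p_{i_{a(p)}},
$$

where the sources $a(1),\dots,a(P)$ are independent with law $\lambda$. The CutMix training loss and the test error are

$$
L^{\rm cut}(f)=\mathbb E\big[(f(z)-\tilde y)^2\mid D\big],\qquad \operatorname{err}(f)=\mathbb P\big(yf(x)\le0\big).
$$

**Remark 1.** For $m=2$ and $\alpha=1$, this mask is the CutMix mask of [8] and the Bernoulli variant in [3, Section 3]. It is not the single rectangle of [2]. Mixing more than two samples is part of the framework of [3].

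**Assumption 1.** The data distribution is a mixture whose weights are at least $c_0>0$. Within each component, the label is constant and the patches are independent. One of the following holds.

- *Discrete case.* Every patch law has finite support, with atoms of mass at least $c_0$.
- *Continuous case.* Every patch law dominates $c_0$ times Lebesgue measure on the unit ball, and $\mathbb Ee^{|x^p|}\le1/c_0$.

We use kernels $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $K(x,x)\le1$, and write $\|f\|$ for the norm in the reproducing kernel Hilbert space $\mathcal H$. With $\bar x=x/|x|$, a *dot-product kernel* has the form

$$
K(x,x')=\kappa(\bar x\cdot\bar x'),\qquad \kappa(t)=\sum_{r\ge0}\kappa_rt^r,\quad \kappa_r\ge0,\quad \sum_r\kappa_r\le1 .
$$

For such a kernel and any tensor $W$ of order $r$,

$$
\big\|x\mapsto\langle W,\bar x^{\otimes r}\rangle\big\|^2\le\|W\|_F^2/\kappa_r. \tag{1}
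$$

**Remark 2.** On normalized inputs, the neural tangent kernel of a fully connected ReLU network of any depth is a multiple of a dot-product kernel, with $\kappa_r>0$ for all even $r$ [19, 20]. Replacing the network $g(x)$ by $(g(x)+g(-x))/2$ replaces $\kappa$ by its even part.

**Notations.** The constants $C,c>0$ depend only on fixed parameters such as $m,\alpha,w,c_0$. We write $\Delta_\ell$ for the probability simplex in $\mathbb R^\ell$, $(n)_j=n(n-1)\cdots(n-j+1)$, and $g(\mu)=\int g\,d\mu$. The Hoeffding decomposition under a product measure is $g=\sum_{T\subseteq[P]}g_T$. Here $g_T$ depends only on the patches in $T$ and has mean zero in each of them, so the terms are orthogonal. For a set of inputs, the *recombined law* $\hat\nu=\bigotimes_p\hat\nu_p$ is the product of its empirical patch marginals.

## 3 Generalization from the Exact CutMix Loss

**From $n$ examples to a power of $n$.** For ordinary training, the norm-based complexity term is $\|f\|^2/n$ up to logarithms [21]. Mixing a constant number of samples replaces $n$ by any desired power of $n$.

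**Theorem 1.** *Let Assumption 1 hold, let $m\ge3$, and put $q=\lfloor m/2\rfloor$. In the discrete case, let $K$ be any kernel with $K(x,x)\le1$. In the continuous case, let $K$ be a dot-product kernel and let $n\le d^\gamma$ for a fixed $\gamma$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*

$$
\operatorname{err}(f)\le C(\log n)^C\left(L^{\rm cut}(f)+\frac{1+\|f\|^2}{\delta\,n^{q/2}}\right)+\frac{Cd}{\delta n}.
$$

*Proof outline.* Within one component, regard the loss as a symmetric function of the mixing weights. Training observes it at weight vectors with $m$ nonzero entries. Its value at the uniform vector is the loss under $\hat\nu$. Terms that involve at least $q$ examples have size $n^{-q/2}$, and the remaining terms can be extrapolated from $2q$ nonzero entries at polylogarithmic cost. Passing from $\hat\nu$ to the true law costs $d/n$. See Appendix A. ∎

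**Polynomial networks.** For polynomial activations we need neither a norm bound nor the kernel regime.

**Theorem 2.** *Let Assumption 1 hold and let $m\ge2$. With probability at least $1-\delta$, every polynomial $f$ of degree at most $m$ satisfies*

$$
\operatorname{err}(f)\le C\,L^{\rm cut}(f)+\frac{Cd}{\delta n}.
$$

*Proof outline.* We decompose the residual orthogonally as a function of the mask. Each Hoeffding component of the residual under $\hat\nu$ can be recovered from the matching component in the mask, with a constant independent of $d$. See Appendix B. ∎

*Could a Taylor expansion give this bound?* Suppose the inputs have a density. The ordinary training loss sees only $n$ values of $f$. If $n<\binom{d+m}{m}$, some nonzero polynomial $g$ of degree at most $m$ vanishes on the sample. Then $f+tg$ and $f-tg$ have the same training loss, and their test errors add up to $1$ in the limit $t\to\infty$. The approximate loss of [3] sees only $O(nd^2)$ values and derivatives. The same argument therefore rules out Theorem 2 for that loss when $m=4$ and $n=o(d^2)$.

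*How many samples must be mixed?* The degree in Theorem 2 is optimal, and for even $m$ the exponent in Theorem 1 is within a factor of two of optimal.

**Theorem 3.** *Let $w=1$, let $x$ be uniform on $\{\pm1\}^d$, and let $y\equiv1$. Suppose $n/d\to\infty$ and $n/d^2\to0$. There is a data-dependent polynomial $f$ of degree at most $m+1$ such that $L^{\rm cut}(f)\to0$ and $\operatorname{err}(f)\to1$ in probability. For $\kappa(t)=((1+t)/2)^{m+1}$, it satisfies $\|f\|^2=O_{\mathbb P}(n^{\lceil m/2\rceil})$.*

*Proof outline.* Newton's identities give a polynomial that tests whether its input was assembled from at most $m$ training examples. See Appendix C. ∎

**Summary.** Under Assumption 1, a small CutMix loss certifies generalization at the sample size of a linear model. Mixing $m$ samples does so for polynomials of degree up to exactly $m$, and for squared kernel norms up to $n^{\Theta(m)}$.

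## 4 Comparison of Mixup and CutMix: The Role of Rotations

**A task with local features.** Fix the patch size $w=k\ge2$ and a signal strength $1\le s\le\sqrt P/2$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. For $|t|\le1$, define

$$
\varepsilon=\frac s{\sqrt P},\qquad \chi(u)=\prod_{j=1}^k\sin u_j,\qquad \nu_t(dx)=\prod_{p=1}^P\big(1+t\varepsilon\chi(x^p)\big)\varphi(x^p)\,dx^p .
$$

The label $y$ is uniform and $x\sim\nu_y$. Each patch carries a weak nonlinear clue about the class. Assumption 1 holds with $c_0$ depending only on $k$, and no constant below depends on $s$.

**Mixup cannot use the patches.** A randomized learner $D\mapsto f_D$ is *rotation-equivariant* if, for every $U\in SO(d)$, the function $x\mapsto f_{UD}(Ux)$ has the same law as $f_D$. Fully connected networks with a Gaussian first-layer initialization have this property under gradient descent or SGD, with any loss, momentum and weight decay [12, 13]. So does ridge regression with a dot-product kernel. Mixup of any number of samples commutes with rotations, so it preserves the property.

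**Theorem 4.** *On this task, every rotation-equivariant learner satisfies*

$$
\mathbb E\operatorname{err}(f_D)\ge\frac12-\frac{Cs^2\sqrt n}{d}.
$$

*Proof outline.* The learner performs equally well on a random rotation of the task. The sample carries at most $ns^2$ nats about that rotation, while a constant advantage requires order $d^2/s^2$ nats. See Appendix D. ∎

**CutMix learns the task from linearly many examples.** For a dot-product kernel with $\kappa_k>0$, let

$$
\hat f_K=\arg\min_{f\in\mathcal H}\ L^{\rm cut}(f)+d^{-k}\|f\|^2 .
$$

This objective is strongly convex, and gradient descent with weight decay converges to $\hat f_K$ in the kernel regime.

**Theorem 5.** *Let $d$ be sufficiently large, $1\le s\le d^{1/4}$, and $d\le n\le d^2$. Each of the following holds with probability at least $1-\delta$. In (b) and (c), constants may depend on $\kappa_k$.*

*(a) Let $m\ge k$. Let $\hat f$ minimize $L^{\rm cut}$ over any class of polynomials of degree at most $m$ that contains all forms of degree $k$. Then*
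$$\operatorname{err}(\hat f)\le\frac C\delta\Big(\frac1{s^2}+\frac dn\Big).$$

*(b) Let $m=4k$. Then*
$$\operatorname{err}(\hat f_K)\le\frac{C(\log d)^C}{\delta^2s^2}+\frac{Cd}{\delta n}.$$

*(c) Let $m=k=2$, let $\kappa$ be even, and let $\theta=\mathbb E_x\hat f_K(x)$. Then*
$$\operatorname{err}(\hat f_K-\theta)\le\mathbb E_{x,y}\big(\hat f_K(x)-\theta-y\big)^2\le\frac{C(\log d)^C}{\delta^2s^2}.$$

*Proof outline.* A sum of patch monomials has CutMix loss $O(s^{-2})$, so (a) and (b) follow from Theorems 2 and 1. By Theorem 3, part (c) needs another argument, and it uses the mixed labels. With an even kernel, the response to a memorized example has no term linear in its mixing weight, whereas the label is linear in that weight. A reweighting of $\lambda$ isolates the linear term. See Appendix E. ∎

When the bound in (c) is small, $\hat f_K(x)$ has variance $O(1)$, so a constant number of fresh unlabeled inputs suffices to estimate $\theta$. The learners in Theorem 4 may use the same step.

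Choosing $s$ gives the following comparison.

| Model | Samples mixed | $s$ | Enough for error $0.01$ with CutMix | Needed for error $0.49$ with Mixup or no mixing |
|---|---|---|---|---|
| Quadratic network, $k=2$ | $2$ | constant | $O(d)$ | $\Omega(d^2)$ |
| Symmetrized, centered ReLU network in the kernel regime, $k=2$ | $2$ | $\operatorname{polylog}d$ | $O(d)$ | $d^2/\operatorname{polylog}d$ |
| ReLU network in the kernel regime, even $k$ | $4k$ | $\operatorname{polylog}d$ | $O(d)$ | $d^2/\operatorname{polylog}d$ |

The last column holds for every rotation-equivariant learner, including networks that learn features.

## 5 Conclusion

CutMix can give a fully connected network the sample complexity advantage usually attributed to local connectivity, and Mixup cannot. The number of mixed samples determines how large a model class the training loss can certify.

Our upper bounds use the square loss, patchwise masks and conditionally independent patches. For non-polynomial activations, they cover only the kernel regime. Rectangular masks, cross-entropy, and the exact exponent between $\lfloor m/2\rfloor/2$ and $\lceil m/2\rceil$ remain open.

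# Appendix

## A Proof of Theorem 1

### A.1 Extrapolating symmetric polynomials

Write $\|R\|_\Omega=\max_\Omega|R|$. We use Markov's inequality for convex bodies [22]: if $\Omega$ is a fixed convex body and $R$ has degree at most $N$, then $\|\nabla R\|_\Omega\le CN^2\|R\|_\Omega$.

**Lemma 1.** *Let $\Omega\subseteq\Delta_m$ be a fixed convex polytope of dimension $m-1$. If $R$ has degree at most $N$, where $N\ge1$, then*

$$
\|R\|_\Omega\le CN^C\int_{\Omega\cap\{\min_a\lambda_a\ge c/N^2\}}|R|\,d\mathrm{Dir}.
$$

*Proof.* Let $\lambda^0$ maximize $|R|$ on $\Omega$, and fix a closed ball $B$ in the relative interior of $\Omega$. For $\tau=c/N^2$, Markov's inequality gives $|R|\ge\|R\|_\Omega/2$ on $(1-\tau)\lambda^0+\tau B$. This set has volume $c\tau^{m-1}$, and all coordinates on it are at least $c\tau$. Its Dirichlet measure is therefore at least $c\tau^C$. ∎

For a tuple $\sigma=(\sigma_1,\dots,\sigma_j)$ of positive integers, put $|\sigma|=\sum_t\sigma_t$ and

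$$
S_\sigma(\lambda)=\sum_{a_1,\dots,a_j\ \text{distinct}}\lambda_{a_1}^{\sigma_1}\cdots\lambda_{a_j}^{\sigma_j},\qquad S_\emptyset=1 .
$$

These functions are defined on every $\Delta_\ell$ at once. Let $\mathcal S_{q,N}$ be the span of those with $j<q$ and $|\sigma|\le N$. Call $\lambda$ *spread* if $\max_a\lambda_a\le1/2$. In the rest of Appendix A, $\Omega$ is the set of spread points of $\Delta_m$. It has dimension $m-1$ because $m\ge3$.

**Lemma 2.** *If $m\ge2q$ and $R\in\mathcal S_{q,N}$, then $|R(\lambda)|\le CN^{q(q-1)}\|R\|_\Omega$ for every $\ell$ and every spread $\lambda\in\Delta_\ell$. The constant does not depend on $\ell$.*

*Proof.* Multiplying $S_\sigma$ by $\sum_a\lambda_a=1$ gives $S_{(\sigma,1)}=S_\sigma-\sum_tS_{\sigma+e_t}$. The right side has fewer parts and no larger degree, so we can eliminate all parts equal to $1$. Thus, on every simplex,

$$
R=\sum_{j<q}R_j,\qquad R_j(\lambda)=\sum_{|A|=j}H_j(\lambda_A),
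$$

where $H_j$ is a symmetric polynomial of degree at most $N$ that is divisible by the square of each variable.

Let $j$ be the largest index with $H_j\ne0$. If $j=0$ or $R=0$, there is nothing to prove. Otherwise, take $(t,u)$ in the polytope

$$
t,u\in[0,\infty)^j,\qquad t_i+u_i\le\tfrac12,\qquad \textstyle\sum_i(t_i+u_i)\le1 .
$$

We form $2^j$ points of $\Omega$. Coordinates $2i-1$ and $2i$ are either $(t_i,u_i)$ or the merged pair $(t_i+u_i,0)$. Two further coordinates share the remaining mass equally, and all others are zero. This uses $2j+2\le m$ coordinates.

Let $Z(t,u)$ be the sum of $R$ over these points, with a factor $-1$ for each merged pair. Then $|Z|\le2^j\|R\|_\Omega$. Any term whose index set $A$ misses one of the pairs cancels. Hence

$$
Z(t,u)=H_j\Big(\bigotimes_{i=1}^j\big(\delta_{t_i}+\delta_{u_i}-\delta_{t_i+u_i}-\delta_0\big)\Big).
$$

Since $\partial_iH_j$ vanishes when its $i$th argument is zero,

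$$
\partial_{t_1}\cdots\partial_{t_j}Z(0,u)=(-1)^j\,\partial_1\cdots\partial_jH_j(u).
$$

By Markov's inequality, this has absolute value at most $CN^{2j}\|R\|_\Omega$. Integrating over $\prod_i[0,u_i]$ gives

$$
|H_j(u)|\le CN^{2j}\|R\|_\Omega\,u_1\cdots u_j .
$$

For a spread $\lambda$ in any simplex, every $\lambda_A$ is an admissible $u$, and $\sum_{|A|=j}\prod_{a\in A}\lambda_a\le1$. So $|R_j(\lambda)|\le CN^{2j}\|R\|_\Omega$. In particular, $\|R-R_j\|_\Omega\le CN^{2j}\|R\|_\Omega$. Repeat the argument with $R-R_j$. The exponents add up to at most $q(q-1)$. ∎

### A.2 Truncating the loss

**Lemma 3.** *Let $x_1,\dots,x_n$ be independent draws from a product measure $\nu$, with $n\ge q$. Let $\Psi$ take values in the unit ball of a Hilbert space. For $\lambda\in\Delta_\ell$ with $\ell\le n$, let $G(\lambda)$ be the mean of $\Psi(z)$ given the data, where $z$ is the CutMix with weights $\lambda$ of $\ell$ distinct, uniformly chosen examples. Put $N=q+\lceil q\log_2n\rceil$.*

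*There is a function $G_0\in\mathcal S_{q,N}$, whose vector coefficients depend on the data but not on $\ell$, such that every spread $\lambda$ satisfies*

$$
\mathbb E\|G(\lambda)-G_0(\lambda)\|^2\le Cn^{-q}.
$$

*Proof.* Decompose $\Psi=\sum_T\Psi_T$ under $\nu$ and put $v_T=\mathbb E\|\Psi_T\|^2$, so that $\sum_Tv_T\le1$. For a map $\iota:T\to[n]$, let

$$
\xi_{T,\iota}=\Psi_T\big((x^p_{\iota(p)})_{p\in T}\big).
$$

Distinct pairs $(T,\iota)$ use distinct subsets of the $nP$ independent variables $x_i^p$. Each $\xi_{T,\iota}$ has mean zero in every variable it uses. These random vectors are therefore orthogonal, with second moments $v_T$.

The level sets of $\iota$ partition $T$ into $j$ blocks, of sizes $\sigma$. The probability that each $p\in T$ is taken from example $\iota(p)$ is $S_\sigma(\lambda)/(n)_j$. Hence

$$
G(\lambda)=\sum_{T,\iota}\frac{S_\sigma(\lambda)}{(n)_j}\,\xi_{T,\iota}.
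$$

Let $G_0$ keep the terms with $j<q$ and $|T|\le N$. A partition with $j\le n$ blocks arises from $(n)_j$ maps $\iota$, so

$$
\mathbb E\|G(\lambda)-G_0(\lambda)\|^2=\sum_Tv_T\sum_{\text{omitted partitions of }T}\frac{S_\sigma(\lambda)^2}{(n)_j}.
$$

The number $S_\sigma(\lambda)$ is the probability that the sources induce the given partition, so these numbers sum to $1$ for each $T$. It therefore suffices to bound $S_\sigma(\lambda)/(n)_j$ for an omitted partition. If $j\ge q$, it is at most $1/(n)_q\le Cn^{-q}$. If $j<q$ and $|T|>N$, then

$$
S_\sigma(\lambda)\le\prod_t\sum_a\lambda_a^{\sigma_t}\le2^{j-|T|}\le n^{-q}.\qquad∎
$$

### A.3 From the recombined law to the true law

Let $\nu=\bigotimes_p\nu_p$ be a component in Assumption 1, and let $\hat\nu$ be the recombined law of $n$ draws from it. Fix an integer $L\ge2$. The *patch features* are the nonconstant monomials of degree at most $L$ in the continuous case, and the indicators of all but one atom in the discrete case. Define

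$$
\eta_p=\sum_{\text{features }v}\big(v(\hat\nu_p)-v(\nu_p)\big)^2,\qquad \eta=\sum_p\eta_p .
$$

The features have bounded variance, so $\mathbb E\eta\le CP/n$.

**Lemma 4.** *If $\eta\le c$, there is a product probability measure $\nu'$ such that*

$$
\nu(E)\le2\nu'(E)+C\eta\quad\text{for every event }E. \tag{2}
$$

*In the discrete case, $\nu'=\hat\nu$ and all patch atoms have mass at least $c_0/2$. In the continuous case, $\nu'_p$ has the same moments as $\hat\nu_p$ up to degree $L$, and dominates $c_0/2$ times Lebesgue measure on the unit ball $B$.*

*Proof.* In the continuous case, let $\phi_p$ be the polynomial of degree at most $L$ such that $\int_B\phi_pv=v(\hat\nu_p)-v(\nu_p)$ for all polynomials $v$ of degree at most $L$. Equivalence of norms gives $\max_B|\phi_p|^2\le C\eta_p$. Put $\nu'_p=\nu_p+\phi_p\mathbf 1_B\,du$. For small $c$, this is a probability measure with the stated properties. In the discrete case, put $\nu'_p=\hat\nu_p$.

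In both cases, $\chi^2(\nu'_p\|\nu_p)\le C\eta_p$. Since $1+\chi^2$ is multiplicative over products, $\chi^2(\nu'\|\nu)\le e^{C\eta}-1\le C\eta$. By Cauchy–Schwarz,

$$
\nu(E)-\nu'(E)\le\sqrt{C\eta\,\nu(E)}\le\tfrac12\nu(E)+C\eta.\qquad∎
$$

**Lemma 5.** *Fix an integer $J\ge1$. Let the pairs $(z^p,z'^p)$ be independent over $p$, with moments of order $4J$ at most $C$. Suppose that*
$$\zeta=(|z|^2,|z'|^2,z\cdot z')/P$$
*has mean $(v,v,v')$, where $v\ge c$ and $|v'|\le(1-\tau)v$ for some $\tau\in(0,1]$. For a dot-product kernel, let $Q$ be the Taylor polynomial of degree $2J-1$ of $\kappa(\zeta_3/\sqrt{\zeta_1\zeta_2})$ at this mean. Then*

$$
\mathbb E\,|\kappa(\bar z\cdot\bar z')-Q(\zeta)|\le C\tau^{-2J}P^{-J}.
$$

*Proof.* Cauchy's estimate gives $|\kappa^{(j)}(t)|\le j!(1-|t|)^{-j}$. Within distance $c\tau$ of $\mathbb E\zeta$, the $j$th derivatives of the expanded function are thus $O(\tau^{-j})$. On this neighborhood, the remainder is at most $C(|\zeta-\mathbb E\zeta|/\tau)^{2J}$. Outside it, the same expression bounds both $|\kappa|\le1$ and every term of $Q$. Finally, $\zeta$ is an average of $P$ independent vectors, so $\mathbb E|\zeta-\mathbb E\zeta|^{2J}\le CP^{-J}$. ∎

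### A.4 Completing the proof

We may assume $n\ge Cd/\delta$ for a large $C$, since otherwise the bound exceeds $1$. By Chebyshev's inequality, every component receives at least $c_0n/2$ examples, except with probability $C/n$. Condition on the assignment of examples to components. Fix a component $\nu$ with label $y$ and $n'\ge c_0n/2$ examples.

Put $\tilde\Phi=(1,\Phi)/\sqrt2$ and $\Psi=\tilde\Phi\otimes\tilde\Phi$. For $f\in\mathcal H$,

$$
(f(x)-y)^2=\langle W_f,\Psi(x)\rangle,\qquad W_f=2(-y,f)^{\otimes2},\qquad \|W_f\|=2(1+\|f\|^2).
$$

Apply Lemma 3 to the $n'$ examples. Let $\lambda^*$ be the uniform point of $\Delta_{n'}$, so that $G(\lambda^*)=\Psi(\hat\nu)$. The random variable

$$
e=\|G(\lambda^*)-G_0(\lambda^*)\|+\int_\Omega\|G-G_0\|\,d\mathrm{Dir}
$$

does not depend on $f$, and $\mathbb Ee\le Cn^{-q/2}$. There are at most $1/c_0$ components. With probability at least $1-\delta$, all of them therefore satisfy

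$$
e\le\frac C{\delta n^{q/2}},\qquad \eta\le\frac{CP}{\delta n}\le c .
$$

The indices $i_1,\dots,i_m$ are distinct and belong to our component with probability $(n')_m/n^m\ge c$. In that event, $\tilde y=y$. Since the loss is nonnegative,

$$
\int_\Omega|\langle W_f,G\rangle|\,d\mathrm{Dir}\le CL^{\rm cut}(f).
$$

Apply Lemma 2 and then Lemma 1 to $R=\langle W_f,G_0\rangle$. For all $f$, this gives

$$
\int(f-y)^2d\hat\nu\le|R(\lambda^*)|+\|W_f\|e\le CN^C\big(L^{\rm cut}(f)+\|W_f\|e\big). \tag{3}
$$

By (2),

$$
\nu(yf\le0)\le2\int(f-y)^2d\nu'+C\eta. \tag{4}
$$

In the discrete case, $\nu'=\hat\nu$. Combining (3) and (4) and averaging over components proves the theorem.

In the continuous case, choose $J=\lceil\gamma q\rceil$ and $L=4J$. The kernel of $\Psi$ is the dot-product kernel $((1+\kappa)/2)^2$. The quantity $\|\Psi(\hat\nu)-\Psi(\nu')\|^2$ is an alternating sum of four expectations of this kernel, at independent $z,z'$ with laws in $\{\hat\nu,\nu'\}$.

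In all four, the patch moments up to order $4J$ agree and are bounded, and each patch has variance at least $c$. Lemma 5 therefore applies with $\tau\ge c$ and the same polynomial $Q$. As $Q(\zeta)$ has degree less than $4J$ in each of $z$ and $z'$, its four expectations cancel. Hence

$$
\|\Psi(\hat\nu)-\Psi(\nu')\|^2\le CP^{-J}\le Cn^{-q}.
$$

Replacing $\nu'$ by $\hat\nu$ in (4) costs at most $C\|W_f\|n^{-q/2}$, and the theorem follows as before. ∎

## B Proof of Theorem 2

The main step is deterministic.

**Lemma 6.** *Let $x_1,\dots,x_n$ be any inputs, with recombined law $\hat\nu$. Let $V_p$ be a linear space of functions of patch $p$ that contains the constants. Suppose that, for $p\ne p'$, every $v\in V_p$ and $v'\in V_{p'}$ have empirical correlation at most $1/2$ in absolute value. Let $g\in\bigotimes_pV_p$ be a sum of functions of at most $m$ patches each. If $z$ is the $m$-sample CutMix of these inputs, then*

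$$
\int g^2d\hat\nu\le C\,\mathbb Eg(z)^2,
$$

*where $C$ depends only on $m$ and $\alpha$.*

*Proof.* Decompose $g=\sum_{|T|\le m}g_T$ under $\hat\nu$. Given $i=(i_1,\dots,i_m)$ and $\lambda$, let $\delta_a^p$ be the point mass at $x^p_{i_a}$, and put $\mu^p=\sum_a\lambda_a\delta_a^p$.

Regard $g(z)$ as a function of the independent sources $a(1),\dots,a(P)$. Its Hoeffding component on $T=\{p_1,\dots,p_j\}$, evaluated at sources $b\in[m]^j$, is

$$
F_{T,b}(i,\lambda)=\sum_{T'\supseteq T}g_{T'}\Big(\bigotimes_{t\le j}(\delta^{p_t}_{b_t}-\mu^{p_t})\otimes\bigotimes_{p\in T'\setminus T}\mu^p\Big).
$$

By orthogonality,

$$
\mathbb E[g(z)^2\mid i,\lambda]=\sum_{T,b}\lambda_{b_1}\cdots\lambda_{b_j}F_{T,b}^2 .
$$

Each $F_{T,b}$ is a polynomial of degree at most $m$ in $\lambda$. Equivalence of norms on this finite-dimensional space gives

$$
\sum_{T,b}\mathbb E_i\max_{\lambda\in\Delta_m}F_{T,b}^2\le C\,\mathbb Eg(z)^2 .
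$$

It remains to prove, for each $T$, that

$$
\int g_T^2\,d\hat\nu\le C\sum_b\mathbb E_i\max_\lambda F_{T,b}^2. \tag{5}
$$

Write $A(i_1,\dots,i_j)=g_T(x_{i_1}^{p_1},\dots,x_{i_j}^{p_j})$, so the left side of (5) is $\mathbb E_iA^2$. Let $\Pi=\prod_{t\le j}(I-\mathbb E_{i_t})$, an orthogonal projection on $L^2([n]^m)$.

*Case $j<m$.* Put $\ell=m-j$. Take $b=(1,\dots,j)$ and $\lambda=(0,\dots,0,\lambda')$ with $\lambda'\in\Delta_\ell$. Then $\mu$ does not depend on $i_1,\dots,i_j$. Since $g_{T'}$ has mean zero in each argument, applying $\Pi$ replaces each $\delta^{p_t}_t-\mu^{p_t}$ by $\delta_t^{p_t}$.

Expand the remaining factors $\mu^p$ and average over $i_{j+1},\dots,i_m$. Every term in which one of these indices occurs exactly once vanishes. These indices are exchangeable, so

$$
\mathbb E_{i_{j+1},\dots,i_m}\Pi F_{T,b}=A+\sum_\sigma c_\sigma(i_1,\dots,i_j)\,S_\sigma(\lambda'), \tag{6}
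$$

where $\sigma$ is nonempty, all its parts are at least $2$, and $|\sigma|\le\ell$.

The constant $1$ is not in the span of these $S_\sigma$ on $\Delta_\ell$. Indeed, suppose $1-\sum_\sigma\beta_\sigma S_\sigma$ vanished there. Multiplying its terms by powers of $\sum_a\lambda_a$ gives a symmetric form of degree $\ell$ that vanishes identically in $\ell$ variables. A monomial of degree $\ell$ involves at most $\ell$ variables, so the same form vanishes in any number of variables. But at the uniform point of $\Delta_J$, its value tends to $1$ as $J\to\infty$.

Hence some linear functional sends $1$ to $1$ and all these $S_\sigma$ to $0$. On a finite-dimensional function space, it is a finite combination of point evaluations. The points and coefficients depend only on $\ell$. Applying it to (6) recovers $A$. Since $\Pi$ and averaging are contractions in $L^2$, (5) follows.

*Case $j=m$.* Only $T'=T$ contributes to $F_{T,b}$. Omitting patch superscripts, consider

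$$
Y=g_T\big((\delta_1-\delta_2)\otimes(\delta_2-\delta_1)\otimes(\delta_3-\delta_1)\otimes\cdots\otimes(\delta_m-\delta_1)\big).
$$

This is a signed sum of $2^m$ of the $F_{T,b}$. The projection $\Pi$ keeps exactly the terms in its expansion that use all $m$ indices. There are two, so

$$
\Pi Y=A(i_1,i_2,i_3,\dots)+A(i_2,i_1,i_3,\dots).
$$

Let $E_1,E_2\subset\mathbb R^n$ be the spaces of centered evaluations of $V_{p_1},V_{p_2}$ on the sample. For fixed $i_3,\dots,i_m$, the two terms lie in $E_1\otimes E_2$ and $E_2\otimes E_1$. Unit vectors in these two spaces have inner product at most $1/4$ in absolute value. Therefore $\mathbb E_iY^2\ge\mathbb E_i(\Pi Y)^2\ge\frac32\mathbb E_iA^2$, which proves (5). ∎

*Proof of Theorem 2.* Make the same initial reductions as in A.4, and use Lemma 4 with $L=2m$. Let $V_p$ consist of the polynomials of degree at most $m$ in the continuous case, and of all functions on the support in the discrete case.

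When $\eta\le c$, Lemma 4 shows that the patch features in $V_p$ have empirical covariance matrix at least $cI$. The empirical covariance of features from two different patches is an average of independent centered variables, plus a term of size at most $\eta$. That average has fourth moment $O(n^{-2})$. By a union bound, all such averages are below any fixed small constant, except with probability $CP^2/n^2\le CP/n$. So the correlation hypothesis of Lemma 6 holds.

Apply Lemma 6 to $g=f-y$ and the examples of one component. All $m$ indices belong to this component with probability at least $c$. Since $g^2$ has degree at most $2m$,

$$
\int g^2d\nu'=\int g^2d\hat\nu\le CL^{\rm cut}(f).
$$

Substitute this into (4) and average over components. ∎

## C Proof of Theorem 3

Put $t_i(x)=x\cdot x_i/d$, and define

$$
p_2(x)=\sum_i\big(t_i(x)^2-1/d\big),\qquad p_r(x)=\sum_it_i(x)^r\quad(3\le r\le m+1).
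$$

Newton's identities express the elementary symmetric polynomial $e_{m+1}$ through power sums:

$$
(m+1)!\,e_{m+1}(\beta)=\sum_{\pi\in\mathfrak S_{m+1}}\operatorname{sgn}(\pi)\prod_{\text{cycles }o\text{ of }\pi}\ \sum_i\beta_i^{|o|}.
$$

Let $\Gamma(x)$ be the right side with the first power sum replaced by $1$, and the $r$th replaced by $p_r(x)$ for $r\ge2$. It has degree at most $m+1$. Set $f=1-2\Gamma$.

Consider a point $x$ of the cube and a set of training examples independent of it. Given $x$, their values $t_i(x)$ are independent averages of $d$ uniform signs. Each of their summands in $p_r$ has mean $O(d^{-2})$ and $L^j$ norm $O(d^{-1})$, for every fixed $j\ge2$. By the Marcinkiewicz–Zygmund inequality, their total has $L^j$ norm $O(\sqrt n/d+n/d^2)=o(1)$.

For a test point, all $p_r$ therefore tend to $0$. So $\Gamma\to1$ and $\operatorname{err}(f)\to1$ in probability.

For a mixed point $z$, condition on the indices and on $\lambda$, and let $\beta_i$ be the total weight of example $i$. At most $m$ of the $\beta_i$ are nonzero. For these examples, $t_i(z)$ is an average of $d$ independent signs with mean $\beta_i$. The other examples are independent of $z$. Thus $p_r(z)-\sum_i\beta_i^r\to0$ in every $L^j$, uniformly in the conditioning. As $e_{m+1}(\beta)=0$, we obtain $\mathbb EL^{\rm cut}(f)=4\mathbb E\Gamma(z)^2\to0$.

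On the cube, $p_r(x)=\langle W_r,\bar x^{\otimes r}\rangle$, where $W_2=\sum_i(\bar x_i^{\otimes2}-I/d)$ and $W_r=\sum_i\bar x_i^{\otimes r}$ for $r\ge3$. The same moment bounds give $\mathbb E\|W_r\|_F^2\le n+Cn^2/d^2=O(n)$. Each term of $\Gamma$ has at most $\lfloor(m+1)/2\rfloor=\lceil m/2\rceil$ factors $p_r$. The Frobenius norm is multiplicative under tensor products, so (1) gives the norm bound. ∎

## D Proof of Theorem 4

For a fixed $g:\mathbb R^d\to\{\pm1\}$, put $F_g(U)=\mathbb E_{x,y}[y\,g(Ux)]$. Since $\chi$ is odd in each coordinate, $|x|^2$ has the chi-squared law with $d$ degrees of freedom under every $\nu_t$. For a Haar-distributed $U\in SO(d)$, the vector $Ux$ is thus independent of $y$, and $\mathbb E_UF_g(U)=0$.

We next bound the Lipschitz constant of $F_g$. Let $W$ be skew-symmetric, with $k\times k$ blocks $W_{pp'}$. Put $\psi=\nabla\log(1+y\varepsilon\chi)$, so that $|\psi|\le2\varepsilon\sqrt k$. Changing variables, differentiating the density, and using $x\cdot Wx=0$, we obtain

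$$
\Big|\frac d{d\tau}F_g(Ue^{\tau W})\Big|_{\tau=0}\le\max_y\mathbb E_{\nu_y}|Z|,\qquad Z=\sum_{p,p'}\psi(x^p)^\top W_{pp'}x^{p'} .
$$

Because $k\ge2$, we have $\mathbb Ex^p=0$ and $\mathbb E\psi(x^p)=y\varepsilon\int\varphi\nabla\chi=0$. A diagonal term of $Z$ has mean $y\varepsilon\int\varphi(u)\nabla\chi(u)\cdot W_{pp}u\,du$. This is zero by the rotation invariance of $\varphi$.

Group the terms of $Z$ by the set $\{p,p'\}$. Each group has mean zero in each of its patches, so the groups are orthogonal. Using $\mathbb E|x^p|^2=k$, we get $\mathbb EZ^2\le8\varepsilon^2k^2\|W\|_F^2$. Hence $F_g$ is $3k\varepsilon$-Lipschitz in the geodesic distance of the Frobenius metric.

Concentration on $SO(d)$ [23] states that an $L$-Lipschitz function $F$ of mean zero satisfies $\log\mathbb Ee^{tF}\le Ct^2L^2/d$. Therefore

$$
\log\mathbb E_Ue^{tF_g(U)}\le Ct^2s^2/d^2. \tag{7}
$$

Draw $U$ independently of $D$, and let $g$ be the sign of $f_{UD}$, with ties sent to $+1$. Equivariance gives

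$$
1-2\,\mathbb E\operatorname{err}(f_D)\le\mathbb EF_g(U).
$$

Compare the law of $UD$ given $U$ with that of standard Gaussian inputs and independent uniform labels. Each patch contributes a Kullback–Leibler divergence of at most $\varepsilon^2$. So the mutual information satisfies $I(U;UD)\le nP\varepsilon^2=ns^2$.

Conditionally on $UD$ and the learner's random seed, $g$ is fixed. The Donsker–Varadhan inequality and (7) then give, for all $t>0$,

$$
t\,\mathbb EF_g(U)\le ns^2+Ct^2s^2/d^2 .
$$

Taking $t=d\sqrt n$ proves the theorem. ∎

## E Proof of Theorem 5

### E.1 Parts (a) and (b)

Condition on the labels, the indices and $\lambda$, but not on the inputs. The patches of $z$ are then independent, with density $(1+\tilde y\varepsilon\chi)\varphi$. Thus

$$
z\sim\nu_{\tilde y}. \tag{8}
$$

Define

$$
h(x)=\frac{e^{k/2}}{\varepsilon P}\sum_p\prod_{j=1}^kx_j^p .
$$

A standard Gaussian $u$ satisfies $\mathbb E[u\sin u]=e^{-1/2}$. Under $\nu_t$, each product in $h$ therefore has mean $t\varepsilon e^{-k/2}$, and its second moment is $1$. So $h$ has mean $t$ and variance at most $e^k/s^2$. By (8), $\mathbb EL^{\rm cut}(h)\le e^k/s^2$. Since $L^{\rm cut}(\hat f)\le L^{\rm cut}(h)$, Theorem 2 gives (a).

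Next let $\bar h(x)=h(\sqrt d\,\bar x)$. By (1), $\|\bar h\|^2\le Cd^k/s^2$. Moreover,

$$
\bar h-h=h\cdot\big((d/|x|^2)^{k/2}-1\big).
$$

Under $\nu_t$, the first factor has $L^4$ norm $O(1)$. The second has $L^4$ norm $O(d^{-1/2})$, because $|x|^2$ is chi-squared and $d$ is large. Hence $\mathbb EL^{\rm cut}(\bar h)\le C/s^2$. For any $m$, with probability at least $1-\delta/2$,

$$
L^{\rm cut}(\hat f_K)+d^{-k}\|\hat f_K\|^2\le\frac C{\delta s^2}. \tag{9}
$$

For $m=4k$, we have $n^{q/2}=n^k\ge d^k$. Theorem 1 and (9) give (b).

### E.2 Part (c)

Now $m=k=2$ and $\kappa$ is even. For $f\in\mathcal H$, put $F(t)=f(\nu_t)$. We show that $f$ is concentrated under each $\nu_t$, that $F$ is nearly affine, and that the training loss determines its slope. Below, $\Lambda$ denotes a factor $C(\log d)^C$ that may change between lines.

For $g\in L^2(\nu_t)$, Cauchy–Schwarz gives

$$
(\mathbb E\,gf)^2\le\|f\|^2\sum_r\kappa_r\big\|\mathbb E\,g\,\bar x^{\otimes r}\big\|_F^2. \tag{10}
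$$

Let $x,x'\sim\nu_t$ be independent. Then $x\cdot x'$ is a sum of $P$ independent centered terms with bounded moments. For fixed $j$ and every $r\ge j$, it follows that

$$
\big\|\mathbb E\,g\,\bar x^{\otimes r}\big\|_F^2=\mathbb E\big[g(x)g(x')(\bar x\cdot\bar x')^r\big]\le\mathbb Eg^2\,\big(\mathbb E(\bar x\cdot\bar x')^{2j}\big)^{1/2}\le Cd^{-j/2}\,\mathbb Eg^2. \tag{11}
$$

**Step 1: variance.** Let $\mathbb Eg=0$ and $\mathbb Eg^2=1$. In (10), the term $r=0$ vanishes, and the terms $r\ge4$ contribute $O(d^{-2})$ by (11).

For $r=2$, take a matrix $A$ with $\|A\|_F=1$, and put $\beta=\mathbb E\,x^\top Ax/d$, so that $|\beta|\le Cd^{-1/2}$. The quadratic form $x^\top(A-\beta I)x$ has mean zero and Frobenius norm $O(1)$. The patches are independent and centered, with bounded moments, so this form has $L^4$ norm $O(1)$. Since $|x|^{-2}$ has $L^4$ norm $O(1/d)$, we get $\operatorname{Var}(\bar x^\top A\bar x)\le C/d^2$.

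Taking the supremum over $A$ bounds the term $r=2$ by $C/d^2$. Taking the supremum over $g$ gives

$$
\operatorname{Var}_{\nu_t}(f)\le C\|f\|^2/d^2. \tag{12}
$$

**Step 2: curvature.** Differentiating the density twice gives $F''(t)=\mathbb E_{\nu_t}[gf]$, where

$$
g=\varepsilon^2\sum_{p\ne p'}\omega_p\omega_{p'},\qquad \omega_p=\frac{\chi(x^p)}{1+t\varepsilon\chi(x^p)} .
$$

The $\omega_p$ are independent, centered and bounded, so $\mathbb Eg^2\le Cs^4$.

The signed measure $\omega_p\omega_{p'}\nu_t$ is odd in each of the four coordinates of patches $p$ and $p'$. It annihilates every monomial in $\bar x$ of degree at most $4$, except the product of these four coordinates, whose integral is $O(d^{-2})$.

In (10), the terms $r=0,2$ thus vanish, and the term $r=4$ is $O(\varepsilon^4P^2d^{-4})=O(s^4d^{-4})$. By (11), the terms $r\ge6$ contribute $O(s^4d^{-3})$. Hence

$$
\max_{|t|\le1}|F''(t)|\le C\|f\|\,s^2d^{-3/2}. \tag{13}
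$$

**Step 3: isolating the linear term.** Write the mixing weights as $(\lambda,1-\lambda)$. Let $N=\lceil\log_2d\rceil$ and $\tau=c/N^2$. Markov's inequality and Lemma 1, on $\{\lambda\le1/2\}$, show that every polynomial $R$ of degree at most $N$ satisfies

$$
|R'(0)|\le\Lambda\,\mathbb E\big[|R(\lambda)|\mathbf 1_{[\tau,1/2]}(\lambda)\big].
$$

By the Hahn–Banach theorem, there is a function $\rho$ supported on $[\tau,1/2]$, with $|\rho|\le\Lambda$, such that

$$
\mathbb E[\rho(\lambda)R(\lambda)]=R'(0)\qquad\text{whenever }\deg R\le N. \tag{14}
$$

Let $z_{ij}$ be the CutMix of $x_i$ and $x_j$, with weight $\lambda$ on $x_i$. Define

$$
\xi_{ij}=y_i\,\mathbb E\big[\rho(\lambda)\Phi(z_{ij})\mid D\big],\qquad \xi=\frac1{n(n-1)}\sum_{i\ne j}\xi_{ij}.
$$

The variance formula for a U-statistic of order two gives

$$
\mathbb E\|\xi-\mathbb E\xi\|^2\le\frac{C(V_1+V_2)}n+\frac\Lambda{n^2},\qquad V_1=\mathbb E\langle\xi_{12},\xi_{13}\rangle,\quad V_2=\mathbb E\langle\xi_{21},\xi_{31}\rangle .
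$$

Consider two mixed inputs with independent masks that share exactly one example, with weights $\beta,\beta'\le1-\tau$ on it. Given the labels and weights, the vector $\zeta$ of Lemma 5 has mean $(2,2,2\beta\beta')$. That lemma, with $J=1$, shows that their expected kernel value is $\kappa(\beta\beta')+O(\Lambda/d)$. Consequently,

$$
V_1=\sum_r\kappa_r\big(\mathbb E\rho(\lambda)\lambda^r\big)^2+O(\Lambda/d),
$$

$$
V_2=\mathbb E[y_2y_3]\;\mathbb E\big[\rho(\lambda)\rho(\lambda')\,\kappa\big((1-\lambda)(1-\lambda')\big)\big]+O(\Lambda/d),
$$

where $\lambda'$ is an independent copy of $\lambda$. In $V_1$, the terms $r\le N$ vanish by (14) and $\kappa_1=0$. The others sum to at most $\Lambda4^{-N}$. In $V_2$, we have $\mathbb E[y_2y_3]=0$. Since $n\ge d$,

$$
\mathbb E\|\xi-\mathbb E\xi\|^2\le\Lambda/d^2. \tag{15}
$$

**Step 4: slope.** In $\langle f,\xi\rangle$, replace $f(z_{ij})$ by the label $\lambda y_i+(1-\lambda)y_j$. By (14) and Cauchy–Schwarz, every $f\in\mathcal H$ satisfies

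$$
\langle f,\xi\rangle=1-Y+O\Big(\Lambda\sqrt{L^{\rm cut}(f)}\Big),\qquad Y=\frac1{n(n-1)}\sum_{i\ne j}y_iy_j .
$$

Here $\mathbb EY^2\le C/n^2$. On the other hand, let $y,y'$ be independent uniform signs. Then (8), (14) and Taylor's theorem give, for every $f$,

$$
\langle f,\mathbb E\xi\rangle=\mathbb E\big[y\rho(\lambda)F(\lambda y+(1-\lambda)y')\big]=F'(0)+O\big(\Lambda\max|F''|\big).
$$

By (15), with probability at least $1-\delta$, we have (9) together with $\|\xi-\mathbb E\xi\|\le\Lambda/(d\sqrt\delta)$ and $|Y|\le C/(n\sqrt\delta)$. On this event, take $f=\hat f_K$, so that $\|f\|\le Cd/(s\sqrt\delta)$. By (13) and $s\le d^{1/4}$, we have $\max|F''|\le C/(s\sqrt\delta)$. Comparing the last two displays gives

$$
|F'(0)-1|\le\frac\Lambda{\delta s}.
$$

Since $\theta=(F(1)+F(-1))/2$, it follows that $|F(y)-\theta-y|\le\Lambda/(\delta s)$ for both labels. Adding the variance bound (12), we conclude that

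$$
\mathbb E_{x,y}\big(\hat f_K(x)-\theta-y\big)^2\le\frac\Lambda{\delta^2s^2}.\qquad∎
$$
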